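\documentclass[12pt, reqno]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\arsinh}{arsinh}

\title[Reciprocal pressures dissipate vorticity]
{From a Forward-Backward Navier-Stokes System Back to Mean Field Games:
Smooth Reciprocal Pressures Dissipate Vorticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Luo and Song identified a forward-backward variation of the compressible Navier-Stokes equations with a Mean Field Game when the initial velocity is a gradient. This work studies their system on a torus, with a smoothing pressure and an arbitrary smooth initial velocity. If the pressure is reciprocal, that is, the derivative of a functional of the density, then in every dimension the solutions are bounded and the vorticity is square integrable in time, uniformly in the horizon. The flow is then an approximate Nash equilibrium of their game with a spatially uniform wind added, and its total regret is bounded independently of the horizon. Without reciprocity, we construct three-dimensional examples whose vorticity persists forever and whose velocity is time-periodic or grows linearly.
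\end{abstract}
\maketitle

\section{Introduction}

A viscous barotropic fluid with density $\rho$ and velocity $v$ is described by the compressible Navier-Stokes equations (\cite{Lions}). Luo and Song (\cite{LS}) proposed a variation of these equations in which the pressure is a functional of the density, and the density diffuses backward from a terminal value. With viscosity $1/2$ and no external force, it reads
\begin{equation}\label{eq:ns}
\begin{array}{l}
\partial_t v+v\cdot\nabla v=-\nabla p[\rho]+\frac12\Delta v,\qquad (t,x)\in[0,T]\times\T^d,\\[2pt]
\partial_t\rho+\nabla\cdot(\rho v)+\frac12\Delta\rho=0,\\[2pt]
v(0,x)=v_0(x),\quad \rho(T,x)=\mu(x).
\end{array}
\end{equation}
They solved \eqref{eq:ns} by recognizing it, after time reversal, as the equilibrium condition of a Mean Field Game (MFG) in the sense of \cite{LL, HMC}. Their standing hypothesis is that $v_0$ is a gradient. For an exact identification this is necessary, since the optimal control of their game is the gradient of a value function. A general fluid, however, has vorticity. In this paper we ask whether the hypothesis matters in the long run: \emph{does a solution of \eqref{eq:ns} that starts with vorticity turn into an equilibrium of the game?}

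The long time theory of MFG, such as \cite{CLLP} for monotone couplings and \cite{CM, Hofer} for potential couplings, starts from a value function and does not see this question. When the pressure does not depend on $\rho$, the first line of \eqref{eq:ns} is the viscous Burgers equation with a gradient force. Its approach to equilibrium was obtained by Sinai (\cite{Sinai}) and Kirsch-Simon (\cite{KS}) from the Hopf-Cole transformation, which needs irrotational data; see \cite{Bor} for random forces. For rotational data, global solvability and bounds were given by Goldys-Neklyudov (\cite{GN}) and Unterberger (\cite{Unt}). Under a persistent force these bounds grow with time; the maximum principle gives linear growth. Moreover, in three dimensions the vorticity solves the induction equation of dynamo theory, so viscosity alone need not remove it.

We show that the answer depends on an action-reaction principle. Call the pressure \emph{reciprocal} if it is the derivative of a functional of the density. These are the potential couplings of MFG theory, and they include all symmetric interaction kernels, of either sign. For smoothing pressures without explicit time dependence (assumption (A) below), our contributions are as follows.
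\begin{itemize}
\item For a reciprocal pressure, in any dimension and for smooth data of any size, the solutions and their total enstrophy are bounded independently of $T$. A player who follows the flow loses only a bounded amount over the whole horizon, in the game of \cite{LS} with the mean velocity added as a wind (Theorem \ref{t:main}). In particular, every smooth solution of the Burgers equation with a static gradient force on $\T^d$ stays bounded and approaches the family of irrotational steady states (Corollary \ref{c:burgers}).
\item Without reciprocity this fails on $\T^3$. There are pressures satisfying the assumptions of \cite{LS} for which the vorticity never decays and the velocity is time-periodic, or grows linearly (Theorem \ref{t:counter}). Thus the linear growth allowed by the maximum principle does occur for bounded smooth gradient forces.
\end{itemize}
To the best of our knowledge, neither result has appeared in the literature.

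The proof of Theorem \ref{t:main} starts from the Hamiltonian that is conserved in a potential MFG (see \cite{CLLP}), which turns out to decrease at the rate of the enstrophy. The computation is a compressible version of the classical head pressure identity (\cite{GW}; see \cite{PV} for a recent use of its time-dependent form), tested against an adjoint density as in \cite{Evans}. A trace inequality in the manner of \cite{LY} then bounds the kinetic energy. These bounds carry the weight $\rho$, and the main difficulty is to exclude fast jets in regions of near vacuum. For this we derive a weak Harnack inequality, with the enstrophy as its error term, from an integration by parts formula of the type used by Roelly-Thieullen (\cite{RT}).

The proof of Theorem \ref{t:counter} uses the $\alpha$-effect of alternating helical shears (\cite{Roberts, CG, Rowan}) and produces these shears from commutators of gradient flows, a standard device of geometric control (\cite{AC}). In the physics literature, dynamo action by random acoustic flows and by the Stokes drift of waves was proposed in \cite{KRS} and \cite{HL}. Here the amplified field has to be the curl of the flow itself, and the flow has to be driven by its own density.

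\section{The main result}

This section gives the setting, the two theorems, and an example.

\subsection{Notations}

Let $\T^d=\R^d/\Z^d$ with $d\ge2$. Integrals without a domain are over $\T^d$. We write $|f|_k$ for the sum of the supremum norms of the spatial derivatives of $f$ of order at most $k$, and $\|f\|$ for the $L^2(\T^d)$ norm. The vorticity of $v$ is
$$\omega_{ij}=\partial_iv_j-\partial_jv_i,\qquad
|\omega|^2=\sum_{i<j}\omega_{ij}^2=|\nabla v|^2-\sum_{i,j}\partial_iv_j\,\partial_jv_i .$$
On the set $\mathcal P$ of probability measures on $\T^d$ we use
$$d_*(m,m')=\sup\Big\{\int g\,d(m-m'):\ |g|_2\le1\Big\},$$
which is at most the $1$-Wasserstein distance $d_1$. A solution of \eqref{eq:ns} is a pair $(\rho,v)$ that belongs to $C^1([0,T];C^k)$ for every $k$ and satisfies the equations pointwise.

\subsection{The problem setting and the main result}

The velocity $v_0$ is smooth, and $\mu$ is a smooth positive probability density. The pressure has the form $p[\rho](t,x)=P(x,\rho(t))$, and we often write just $p$. We consider two conditions.
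\begin{itemize}
\item[(A)] For each $k\ge0$ there is $\kappa_k$ such that, for all $m,m'\in\mathcal P$,
$$|P(\cdot,m)|_k\le\kappa_k,\qquad |P(\cdot,m)-P(\cdot,m')|_k\le\kappa_k\,d_*(m,m').$$
\item[(R)] (Reciprocity) There is $\mathcal F:\mathcal P\to\R$ such that, for all $m,m'\in\mathcal P$,
$$\mathcal F(m')-\mathcal F(m)=\int_0^1\!\!\int P\big(x,(1-\theta)m+\theta m'\big)\,d(m'-m)(x)\,d\theta .$$
\end{itemize}
Condition (A) implies the conditions on the pressure in \cite[Theorem 1]{LS}. Under (A) and (R) we may normalize $\mathcal F$ so that $|\mathcal F|\le2\kappa_0$.

Let $(\rho,v)$ solve \eqref{eq:ns}. Given a wind $c\in C([0,T];\R^d)$ and a terminal cost $h\in C^\infty(\T^d)$, a player chooses a bounded progressively measurable control $\beta$, moves by $dX_s=-\beta_s\,ds+dW_s$ with $X_0$ of law $\mu$, and pays
$$J[\beta]=\E\Big[\int_0^T\Big(\tfrac12|\beta_s-c(T-s)|^2-P\big(X_s,\rho(T-s)\big)\Big)ds+h(X_T)\Big].$$
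Here $W$ is a Brownian motion. For $c=0$ this is the game of \cite{LS}. The wind is needed because every constant velocity solves \eqref{eq:ns} when $P=0$. We write $J[v]$ for the cost of the feedback $\beta_s=v(T-s,X_s)$, under which $X_s$ has the law $\rho(T-s)$.

\begin{definition}
The regret of $(\rho,v)$ is $\mathcal R(c,h)=J[v]-\inf_\beta J[\beta]$. If it is zero, then $(\rho,v)$ is a Nash equilibrium of the game with wind $c$ and terminal cost $h$.
\end{definition}

\begin{theorem}\label{t:main}
Assume {\rm(A)} and {\rm(R)}. Then \eqref{eq:ns} has a solution for every $T>0$. For any solution, let $c(t)=\int v(t,x)\,dx$, and let $\nabla h$ be the gradient part of $v_0$. Then, for every $k\ge0$:
\begin{enumerate}
\item[(i)] $|v(t)|_k+|\rho(t)|_k+|1/\rho(t)|_0\le C_k$ for all $t\in[0,T]$.
\item[(ii)] $\displaystyle\int_0^T\big(|\omega(t)|_k^2+|c'(t)|^2\big)\,dt\le C_k$.
\item[(iii)] $\mathcal R(c,h)\le C$.
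\item[(iv)] Let $\delta>0$ and $\tau\in\mathbb N$. For all but at most $C_{k,\delta,\tau}$ integers $n\in[0,T-\tau]$, the pair $(\rho,v)(n+\cdot)$ is within $\delta$, in $C([0,\tau];C^k)$, of a Nash equilibrium with horizon $\tau$, for some constant wind, terminal cost and initial law.
\end{enumerate}
The constants depend on their indices, on $d$, on the $\kappa_j$, and on $v_0$ and $\mu$, but not on $T$ or on the solution.
\end{theorem}

No monotonicity or smallness is assumed, and the solution need not be unique. By (iii), the regret per unit time is $O(1/T)$. The next result shows that (R) cannot be dropped.

\begin{theorem}\label{t:counter}
Let $d=3$. For each of the two alternatives below, there are a pressure $P$ satisfying {\rm(A)}, a constant $\epsilon_0>0$, and a smooth solution $(\rho,v)$ of the two differential equations in \eqref{eq:ns} on $\R\times\T^3$, with $\rho(t)$ a positive probability density, such that
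$$\|\omega(t)\|\ge\epsilon_0\quad\text{for all }t,\qquad \mathcal R(c,h)\ge\epsilon_0T\quad\text{for all }T,\ c,\ h,$$
and the alternative holds:
\begin{enumerate}
\item[(a)] $(\rho,v)$ is $1$-periodic in time;
\item[(b)] $\min_x|v(t,x)|\ge\epsilon_0t$ for large $t$, and $\rho(T)=\rho(0)$ for arbitrarily large $T$.
\end{enumerate}
\end{theorem}

Thus, with fixed data $v_0$ and $\mu=\rho(0)$, statements (ii) and (iii) fail in both cases, and (i) fails in case (b).

\subsubsection{Example}

The example of \cite{LS} is
$$P(x,m)=\int\bar p(x,y)\,dm(y)+\hat p(x).$$
For smooth $\bar p$ and $\hat p$ it satisfies (A). If $\bar p(x,y)=\bar p(y,x)$, then (R) holds with
$\mathcal F(m)=\frac12\iint\bar p\,dm\,dm+\int\hat p\,dm$, and Theorem \ref{t:main} applies.

When $\bar p=0$ we can say more. For $c\in\R^d$, let $\phi_c>0$ be the principal eigenfunction of $\frac12\Delta-c\cdot\nabla+\hat p$ on $\T^d$, and set $\bar v_c=c-\nabla\log\phi_c$.

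\begin{corollary}\label{c:burgers}
Let $\hat p\in C^\infty(\T^d)$, and let $v$ be any smooth solution of
$\partial_tv+v\cdot\nabla v=-\nabla\hat p+\frac12\Delta v$ on $[0,\infty)\times\T^d$, with mean $c(t)$. Then, for every $k$,
$$\sup_{t\ge0}|v(t)|_k<\infty,\qquad\int_0^\infty|\omega(t)|_k^2\,dt<\infty,\qquad\lim_{t\to\infty}|v(t)-\bar v_{c(t)}|_k=0 .$$
\end{corollary}

\section{Analysis}

Subsections \ref{s:prob}--\ref{s:proof1} prove Theorem \ref{t:main} and Corollary \ref{c:burgers}. There, $C$ denotes constants with the dependence stated in Theorem \ref{t:main}. Subsections \ref{s:amp} and \ref{s:proof2} prove Theorem \ref{t:counter}.

\subsection{Probabilistic setting}\label{s:prob}

Only (A) is assumed in this subsection. Set $L=\partial_t+v\cdot\nabla-\frac12\Delta$. The two equations in \eqref{eq:ns} say that
\begin{equation}\label{eq:dual}
Lv=-\nabla p,\qquad\frac d{dt}\int\rho g=\int\rho\,Lg\quad\text{for all }g\in C^{1,2}.
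\end{equation}
We extend all functions periodically to $\R^d$. The \emph{backward particle from time $t$} is the $\R^d$-valued process
$$dX_s=-V_s\,ds+dW_s,\qquad V_s=v(t-s,X_s),\qquad 0\le s\le t .$$
Along the particle, functions are evaluated at $(t-s,X_s)$. It\^o's formula reads $dg=-Lg\,ds+\nabla g\cdot dW$. In particular,
\begin{equation}\label{eq:dV}
dV^i=\partial_ip\,ds+\sum_j\partial_jv_i\,dW^j .
\end{equation}
If $X_0$ has the law $\rho(t)$ modulo $\Z^d$, then $X_s$ has the law $\rho(t-s)$ modulo $\Z^d$.

We use Aronson's theorem (\cite{Aronson}): over time intervals of length at most one, the transition density of a Brownian motion with a bounded drift $B$ has Gaussian upper and lower bounds that depend only on $d$ and $\sup|B|$. For probability densities solving
\begin{equation}\label{eq:fp}
\partial_t\sigma+\nabla\cdot(\sigma B)+\tfrac12\Delta\sigma=0,
\end{equation}
it has two consequences.
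\begin{itemize}
\item[(F1)] If $|B|\le M$ and $M^{-1}\le\sigma(T)\le M$, then $\sigma$ and $1/\sigma$ are bounded on $[0,T]\times\T^d$ in terms of $M$ and $d$.
\item[(F2)] If $B$ is smooth and $1$-periodic in time, then the period map satisfies Doeblin's condition. Hence there is a unique $1$-periodic solution $r[B]$, and it is smooth and positive. By parabolic estimates and uniqueness, $B\mapsto r[B]$ is continuous in $C^\infty$.
\end{itemize}

\begin{lemma}\label{l:exist}
The system \eqref{eq:ns} has a solution for every $T>0$.
\end{lemma}

\begin{proof}
We follow the fixed point argument of \cite{LS}. Let $M=|v_0|_0+\kappa_1T$, and let $\Gamma$ be the compact convex set of flows $m\in C([0,T];\mathcal P)$ with
$d_1(m(t),m(s))\le(\sqrt d+M\sqrt T)|t-s|^{1/2}$. For $m\in\Gamma$, the Burgers equation with force $-\nabla P(\cdot,m(t))$ and datum $v_0$ has a unique local solution. It satisfies $|v|\le M$ by the maximum principle. Parabolic estimates therefore continue it to $[0,T]$ and bound it in every $C^1([0,T];C^k)$, uniformly in $m$. The solution $\rho$ of \eqref{eq:fp} with $B=v$ and $\rho(T)=\mu$ is the law of the backward particle, so it lies in $\Gamma$. The map $m\mapsto\rho$ is continuous by compactness and uniqueness, and Schauder's theorem gives a fixed point.
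\end{proof}

\begin{lemma}[Verification]\label{l:ver}
For any wind $c$ and terminal cost $h$, the equation
\begin{equation}\label{eq:hjb}
\partial_t\bar u+c\cdot\nabla\bar u+\tfrac12|\nabla\bar u|^2-\tfrac12\Delta\bar u+p=0,\qquad\bar u(0)=h,
\end{equation}
has a unique classical solution. Its gradient is bounded in terms of $d$, $\kappa_0$ and $|h|_1$, and
\begin{equation}\label{eq:regret}
\mathcal R(c,h)=\frac12\int_0^T\!\!\int\rho\,|v-c-\nabla\bar u|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The substitution $w=e^{-\bar u}$ turns \eqref{eq:hjb} into $\partial_tw+c\cdot\nabla w=\frac12\Delta w+pw$, and a time-dependent translation removes $c$. With $t_0=(t-1)_+$, the maximum principle shows that $w(t)$ is within a factor $e^{\kappa_0}$ of $e^{(t-t_0)\Delta/2}w(t_0)$. Hence $\max w(t)\le C\min w(t)$ for all $t$. Duhamel's formula on $[t_0,t]$ then gives $|\nabla w(t)|\le C\max w(t_0)\le C\min w(t)$, which is the gradient bound. Finally, It\^o's formula for $\bar u(T-s,X_s)$ yields
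$$J[\beta]=\int\bar u(T)\,\mu+\frac12\,\E\int_0^T\big|\beta_s-(c+\nabla\bar u)(T-s,X_s)\big|^2ds,$$
and \eqref{eq:regret} follows.
\end{proof}

\subsection{Estimates weighted by the density}

From here through Subsection \ref{s:proof1}, we assume (A) and (R). Define
$$N(t)=\int\rho|v|^2,\qquad\mathcal H(t)=\frac12\int\rho\big(|v|^2-\nabla\cdot v\big)+\mathcal F(\rho(t)).$$

\begin{lemma}\label{l:H}
We have $\mathcal H'=-\frac12\int\rho|\omega|^2$. Moreover,
$$\int_0^T\!\!\int\rho|\omega|^2\le C,\qquad N(t)\le C,\qquad|p(t)-p(s)|_0\le C|t-s| .$$
\end{lemma}

\begin{proof}
From $Lv=-\nabla p$ we obtain
\begin{equation}\label{eq:Lv}
L|v|^2=-2v\cdot\nabla p-|\nabla v|^2,\qquad L(\nabla\cdot v)=-\Delta p-\sum_{i,j}\partial_iv_j\,\partial_jv_i .
\end{equation}
The density equation gives $\int p\,\partial_t\rho=\int\rho(v\cdot\nabla p-\frac12\Delta p)$. Hence, by \eqref{eq:dual},
\begin{equation}\label{eq:work}
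\frac d{dt}\,\frac12\int\rho\big(|v|^2-\nabla\cdot v\big)+\int p\,\partial_t\rho=-\frac12\int\rho|\omega|^2 .
\end{equation}
By (R), $\int p\,\partial_t\rho=\frac d{dt}\mathcal F(\rho)$, which proves the identity.

The two boundary conditions control $\mathcal H$ in opposite directions. The initial velocity gives $\mathcal H(0)\le C$, whatever $\rho(0)$ is. The terminal density gives, whatever $v(T)$ is,
$$\mathcal H(T)=\frac12\int\big(\mu|v|^2+v\cdot\nabla\mu\big)+\mathcal F(\mu)\ge-\frac18\int\frac{|\nabla\mu|^2}\mu+\mathcal F(\mu).$$
This proves the first bound.

Since $\mathcal H(t)\le\mathcal H(0)$, we have $\int\rho\,\nabla\cdot v\ge N-C$. Using \eqref{eq:Lv}, the inequality $|\nabla v|^2\ge(\nabla\cdot v)^2/d$ and Jensen's inequality, we get
$$N'\le2\kappa_1\sqrt N-\tfrac1d(N-C)_+^2 .$$
The right side is negative for large $N$, and $N(0)\le|v_0|_0^2$. Thus $N\le C$. By \eqref{eq:dual}, $d_*(\rho(t),\rho(s))\le(\sup\sqrt N+\frac12)|t-s|$, and (A) gives the last bound.
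\end{proof}

\subsection{Estimates on the vacuum}

For $1\le t\le T-1$, define $\epsilon(t)\ge0$ by
$$\epsilon(t)^2=\int_{t-1}^{t+1}\!\!\int\rho|\omega|^2 .$$
The point of the next lemma is that its constant does not depend on $\sup|v|$.

\begin{lemma}\label{l:vac}
For every Borel set $E\subset\T^d$, we have $|E|\le C\big(\int_E\rho(t)+\epsilon(t)\big)$.
\end{lemma}

\begin{proof}
Let $(X_s)_{0\le s\le2}$ be the backward particle from time $t+1$, with $X_0\in[0,1)^d$ of law $\rho(t+1)$. Fix $y\in[0,1]^d$, and put
$$\varphi(s)=(1-|s-1|)\,y,\qquad\xi=2X_1-X_0-X_2 .$$
The process $X+\delta\varphi$ solves the same equation as $X$, with $dW$ replaced by $dW+b^\delta ds$, where $b^\delta=\delta\varphi'+v(X+\delta\varphi)-v(X)$. Let $F$ be a smooth function of $(X_0,X_1,X_2)$ that is bounded together with its derivatives. By Girsanov's theorem,
$$\E\Big[F(X+\delta\varphi)\exp\Big(-\int_0^2b^\delta\cdot dW-\frac12\int_0^2|b^\delta|^2ds\Big)\Big]=\E F(X).$$
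Since $v$ is smooth in $x$, we may differentiate at $\delta=0$:
$$\E[D_\varphi F]=\E[F\,I],\qquad I=\int_0^2\big(\varphi'+\varphi\cdot\nabla v\big)\cdot dW .$$
Substitute $\partial_iv_j=\partial_jv_i+\omega_{ij}$ and use \eqref{eq:dV}. This gives
$$\int_0^2(\varphi\cdot\nabla v)\cdot dW=\int_0^2\varphi\cdot dV-\int_0^2\varphi\cdot\nabla p\,ds+\mathcal M,\qquad
\mathcal M=\sum_{i,j}\int_0^2\varphi_i\,\omega_{ij}\,dW^j .$$
As $\varphi$ vanishes at both ends, $\int_0^2\varphi\cdot dV=-\int_0^2\varphi'\cdot V\,ds$. Also $dW-V\,ds=dX$ and $\int_0^2\varphi'\cdot dX=y\cdot\xi$. Therefore
\begin{equation}\label{eq:I}
I=y\cdot\xi-\int_0^2\varphi\cdot\nabla p\,ds+\mathcal M,\qquad\E|\mathcal M|\le C\epsilon(t).
\end{equation}

By Lemma \ref{l:H}, $\E|\xi|\le2\sup\sqrt N+2\sqrt d\le C$. So $\mathbb P(|\xi|\le R)\ge\frac12$ for some $R\le C$. Take a smooth $\chi:\R^d\to[0,1]$ that equals $1$ on the ball of radius $R+2\sqrt d$ and vanishes outside the ball of radius $R+2\sqrt d+1$. For a smooth $f:\T^d\to[0,1]$, let
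$$g_y(\theta)=\E\big[f(X_1+\theta y)\,\chi(\xi+2\theta y)\big],\qquad0\le\theta\le1 .$$
The shift $X\mapsto X+\delta\varphi$ changes $\theta$ into $\theta+\delta$ in the integrand, and $|\xi|\le C$ on its support. Hence \eqref{eq:I} gives $g_y'\le Cg_y+C\epsilon(t)$. Since $X_1$ has the law $\rho(t)$, Gronwall's inequality yields
$$g_y(1)\le C\Big(\int f\rho(t)+\epsilon(t)\Big).$$
On the other hand, $\int_{[0,1]^d}g_y(1)\,dy\ge\mathbb P(|\xi|\le R)\int f\ge\frac12\int f$. Let $f$ tend to the indicator of $E$ almost everywhere.
\end{proof}

\subsection{Estimates on the velocity}

When $\epsilon(t)$ is small, Lemma \ref{l:vac} shows that the fluid is slow on most of the torus. We now show that a particle started at a new velocity record cannot avoid the slow part.

\begin{lemma}\label{l:sup}
We have $|v(t)|_0\le C$ on $[0,T]$.
\end{lemma}

\begin{proof}
Let $e=\frac12|v|^2+p$ and $\bar e(t)=\max_xe(t,x)$. By \eqref{eq:Lv} and Lemma \ref{l:H},
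$$Le=\partial_tp-\tfrac12\Delta p-\tfrac12|\nabla v|^2\le K-\tfrac12|\nabla v|^2$$
with $0\le K\le C$. Start the backward particle from time $t$ at a maximum point of $e(t,\cdot)$. It\^o's formula, applied after mollifying the Lipschitz function $p$ in time, gives
\begin{equation}\label{eq:record}
\bar e(t)+\frac12\,\E\int_0^s|\nabla v|^2\le\bar e(t-s)+Ks,\qquad0\le s\le t .
\end{equation}

We claim that there are $\epsilon_*>0$ and $C_*$, independent of $T$ and of the solution, such that for integers $1\le n\le T-1$,
\begin{equation}\label{eq:claim}
\epsilon(n)\le\epsilon_*\quad\Longrightarrow\quad\bar e(n+1)\le\max\{\bar e(n),C_*\}.
\end{equation}
Suppose that $\bar e(n+1)>\bar e(n)$, and consider the above particle with $t=n+1$. By \eqref{eq:record}, $\E\int_0^1|\nabla v|^2\le2K$. So \eqref{eq:dV} gives
\begin{equation}\label{eq:V0}
\E|V_s-V_0|^2\le K_1:=2\kappa_1^2+4K,\qquad0\le s\le1 .
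\end{equation}
Here $X_0$ and $V_0$ are deterministic. By Girsanov's theorem, the law of $(X_s)_{s\le1}$ has relative entropy at most $K_1/2$ with respect to the law of $(X_0-sV_0+W_s)_{s\le1}$. At $s=1$ the latter process has a density at most $2^d$ on $\T^d$, whatever $V_0$ is. The entropy inequality gives, for a Borel set $E\subset\T^d$ and $\lambda=K_1+2$,
$$\lambda\,\mathbb P(X_1\in E)\le K_1/2+\log\big(1+2^de^\lambda|E|\big).$$
Thus $\mathbb P(X_1\in E)\le\frac12$ whenever $|E|\le2^{-d}e^{-\lambda}$.

Take $E=\{x:|v(n,x)|>R\}$. By Lemmas \ref{l:H} and \ref{l:vac}, $|E|\le C(R^{-2}+\epsilon_*)$. Fix $R$ and $\epsilon_*$ so that this is at most $2^{-d}e^{-\lambda}$. Then $|V_1|\le R$ with probability at least $\frac12$, and \eqref{eq:V0} forces $|V_0|\le R+\sqrt{2K_1}$. As $\bar e(n+1)\le\frac12|V_0|^2+\kappa_0$, the claim follows.

By Lemma \ref{l:H}, $\sum_n\epsilon(n)^2\le C$. So the number $n_*$ of integers with $\epsilon(n)>\epsilon_*$ is at most $C$. By \eqref{eq:record}, $\bar e$ grows by at most $K$ on any interval of length at most one. Together with \eqref{eq:claim}, this gives
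$\bar e(t)\le\max\{\bar e(0),C_*\}+K(n_*+2)$.
\end{proof}

\subsection{The proof of the main result}\label{s:proof1}

\begin{proof}[Proof of Theorem \ref{t:main}]
Existence is Lemma \ref{l:exist}.

(i) Lemma \ref{l:sup} and (F1) bound $v$, $\rho$ and $1/\rho$. Parabolic estimates on time intervals of length at most one then bound all spatial derivatives of $v$, and next those of $\rho$.

(ii) With $f_j=\sum_iv_i\omega_{ij}$, the momentum equation is
\begin{equation}\label{eq:lamb}
\partial_tv+\nabla\big(\tfrac12|v|^2+p\big)-\tfrac12\Delta v=-f .
\end{equation}
Lemma \ref{l:H} and (i) give $\int_0^T\|\omega\|^2\le C$. The mean of \eqref{eq:lamb} gives $|c'|\le C\|\omega\|$. Its curl is a homogeneous linear parabolic system for $\omega$, whose coefficients are bounded in every $C^k$. Hence $|\omega(t)|_k^2\le C_k\int_{t-1}^t\|\omega\|^2$ for $t\ge1$. For $t\le1$ we use (i).

(iii) Write $v=c+\nabla u+a$, where $a$ has zero divergence and zero mean, so that $\|a\|\le C\|\omega\|$. Take the gradient part of \eqref{eq:lamb}. After adding a function of time to $u$, we have $u(0)=h$ and
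$$\partial_tu+c\cdot\nabla u+\tfrac12|\nabla u|^2-\tfrac12\Delta u+p=g,\qquad
g=-\Delta^{-1}\nabla\cdot f-a\cdot\big(v-\tfrac12a\big).$$
By (i), $\|g\|\le C\|\omega\|$. Let $\bar u$ solve \eqref{eq:hjb}. Then $z=u-\bar u$ satisfies
$$\partial_tz+B\cdot\nabla z-\tfrac12\Delta z=g,\qquad z(0)=0,\qquad B=c+\tfrac12\nabla(u+\bar u),$$
and $|B|\le C$ by (i) and Lemma \ref{l:ver}. Let $\sigma$ solve \eqref{eq:fp} with $\sigma(T)=1$, and let $\bar z=\int\sigma z$. By (F1) and Poincar\'e's inequality,
$$\frac d{dt}\int\sigma(z-\bar z)^2=2\int\sigma(z-\bar z)g-\int\sigma|\nabla z|^2\le C\|g\|^2-C^{-1}\|\nabla z\|^2 .$$
Integrate in time, and use $v-c-\nabla\bar u=a+\nabla z$ in \eqref{eq:regret}. We obtain
\begin{equation}\label{eq:Rw}
\mathcal R(c,h)\le C\int_0^T\|\omega\|^2\,dt\le C .
\end{equation}

(iv) By (i) and the equations, the pairs $(\rho,v)(n+\cdot)$ are bounded in $C^1([0,\tau];C^j)$ for every $j$. Consider any sequence of such pairs with $\int_0^\tau\|\omega\|^2\to0$. A subsequence converges in every $C([0,\tau];C^j)$ to a solution with $\omega=0$. By \eqref{eq:lamb} the limit has constant mean, and by the first inequality in \eqref{eq:Rw} it is a Nash equilibrium. So there is $\epsilon>0$ such that every pair with $\int_n^{n+\tau}\|\omega\|^2\le\epsilon$ is within $\delta$ of such an equilibrium. By (ii), at most $C\tau/\epsilon$ integers $n$ violate this condition. This compactness argument is carried out for the given pressure, so the constant in (iv) may also depend on $P$ itself, and not only on the bounds $\kappa_j$.
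\end{proof}

\begin{proof}[Proof of Corollary \ref{c:burgers}]
Apply Theorem \ref{t:main} with $P=\hat p$ and $\mu=1$, and let $T\to\infty$. This gives the first two statements.

Let $t_n\to\infty$. Along a subsequence, $v(t_n+\cdot)$ converges locally smoothly to a bounded irrotational solution $c+\nabla u$ on $\R\times\T^d$, where $c=\lim c(t_n)$. We may take $u$ to solve the differential equation in \eqref{eq:hjb}. If $\lambda_c$ is the eigenvalue of $\phi_c$, then $g=e^{-u-\lambda_ct}/\phi_c$ is a positive solution of $\partial_tg+\bar v_c\cdot\nabla g=\frac12\Delta g$. Its minimum is nondecreasing, and $\max g\le C\min g$ because $\nabla u$ is bounded. So $g$ is bounded for $t\le0$. By Aronson's lower bound, its oscillation contracts by a fixed factor in each unit of time. Hence $g(0,\cdot)$ is constant, that is, $v(t_n)\to\bar v_c$. Since $\bar v_c$ depends continuously on $c$, the last statement follows.
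\end{proof}

\subsection{Amplification of vorticity by gradient flows}\label{s:amp}

Now let $d=3$. We will prescribe the gradient part of the velocity, solve for its divergence-free part, and define the pressure last.

Let $Z$ be the space of divergence-free fields in $H^3(\T^3;\R^3)$, and let $\Pi$ be the Leray projection. Constants belong to $Z$ and are fixed by $\Pi$. Consider the linear equation
\begin{equation}\label{eq:lin}
\partial_tA=\Pi(\nabla u\times\curl A)+\tfrac12\Delta A .
\end{equation}
Its solution operator over time $1/6$ with $u=0$ is $S=e^{\Delta/12}$. For a diffeomorphism $\Phi$ of $\T^3$, put
$$\mathcal T_\Phi A=\Pi\big((D\Phi)^{\top}A\circ\Phi\big).$$
We write $\exp U$ for the time-one map of a vector field $U$.

Let $\Lambda$ be a compact set of parameters. We call a family $(M_\lambda)_{\lambda\in\Lambda}$ of operators on $Z$ \emph{attainable} if it is a limit, in operator norm and uniformly in $\lambda$, of solution operators of \eqref{eq:lin} over $[0,\frac13]$. The potentials $u_\lambda(t,x)$ are required to vanish near $t=0$ and $t=\frac13$, and to depend continuously on $\lambda$ in $C^\infty$. Uniform limits of attainable families are attainable.

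\begin{lemma}\label{l:att}
Let $U_\lambda$ be a continuous family of vector fields whose components are trigonometric polynomials of bounded degree. Then $S\,\mathcal T_{\exp U_\lambda}S$ is attainable.
\end{lemma}

\begin{proof}
First let $\Phi_\lambda$ be a finite composition of time-one maps of gradient fields that depend continuously on $\lambda$. Then $\Phi_\lambda^{-1}$ is the time-one map of a field $\nabla u_\lambda(t,x)$ that vanishes near $t=0$ and $t=1$. By Cartan's formula for the Lie derivative of a $1$-form, $\mathcal T_{\Phi_\lambda}$ is the solution operator over $[0,1]$ of \eqref{eq:lin} without the Laplacian.

Use the potential $\epsilon^{-1}u_\lambda((t-\frac16)/\epsilon,x)$ on $[\frac16,\frac16+\epsilon]$, and zero elsewhere. In the rescaled time the viscosity is $\epsilon/2$. For divergence-free $A$ we have $|\int A\cdot(U\times\curl A)|\le C|U|_1\|A\|^2$. Hence the $L^2$ energy estimate shows that the viscous and inviscid solution operators differ by $O(\epsilon)$ as maps from $Z$ to $L^2$. The heat flow on $[\frac16+\epsilon,\frac13]$ maps divergence-free $L^2$ fields to $Z$. Letting $\epsilon\to0$, we see that $S\,\mathcal T_{\Phi_\lambda}S$ is attainable.

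Next, let $[X,Y]=X\cdot\nabla Y-Y\cdot\nabla X$. For $k,l\in2\pi\Z^3$,
$$[\nabla e^{ik\cdot x},\nabla e^{il\cdot x}]=-i\,(k\cdot l)\,(l-k)\,e^{i(k+l)\cdot x}.$$
For a fixed sum $k+l$, the vectors $l-k$ with $k\cdot l\ne0$ span $\R^3$: take $k$ large along each axis. Taking real and imaginary parts, we can write
$U_\lambda=\sum_j[X_j,Y_j]$, a finite sum in which $X_j$ and $Y_j$ are real gradient fields that depend continuously on $\lambda$. With $\epsilon=n^{-1/2}$, let $\Psi_n$ be the composition over $j$ of the maps
$$\exp(-\epsilon Y_j)\circ\exp(-\epsilon X_j)\circ\exp(\epsilon Y_j)\circ\exp(\epsilon X_j).$$
Then $\Psi_n=\mathrm{id}+U_\lambda/n+O(n^{-3/2})$ in $C^1$. By the convergence of Euler's scheme for the flow and its derivative, the $n$-th iterate of $\Psi_n$ tends to $\exp U_\lambda$ in $C^1$, uniformly in $\lambda$. This finishes the proof, because $\Phi\mapsto\mathcal T_\Phi$ is locally Lipschitz from $C^1$ to the operators from $Z$ to $L^2$.
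\end{proof}

For $j=1,2$ and $\alpha>0$, define the Fourier multiplier
$$R_j^\alpha A=A+\alpha\,\Pi\big((\curl A)_j\,e_j\big).$$

\begin{lemma}\label{l:alpha}
If $\alpha>0$ depends continuously on $\lambda$, then $SR_j^\alpha S$ is attainable.
\end{lemma}

\begin{proof}
For $n\in2\pi\mathbb N$, let $\xi(x_1)=(2\alpha/n)^{1/2}(0,\cos nx_1,\sin nx_1)$. Then $\Phi=\exp\xi=\mathrm{id}+\xi$, and Taylor's formula gives
$$(D\Phi)^\top A\circ\Phi=A+e_1\Big(\xi'\cdot A+\sum_{i,l}\xi_i'\xi_l\,\partial_lA_i\Big)+O(n^{-1/2}|A|_2).$$
The term $\xi'\cdot A=\partial_1(\xi\cdot A)-\xi\cdot\partial_1A$ is $O(n^{-1/2}|A|_2)$ in $H^{-1}$. So is the error made by replacing $\xi_i'\xi_l$ with its mean. The only nonzero means are $\alpha$ for $\xi_3'\xi_2$ and $-\alpha$ for $\xi_2'\xi_3$, and they contribute $\alpha(\curl A)_1$. Thus $S\,\mathcal T_\Phi S\to SR_1^\alpha S$ in norm, uniformly in $\lambda$, and Lemma \ref{l:att} applies. For $j=2$, permute the coordinates cyclically.
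\end{proof}

We now tune $\alpha$ so that the amplification exactly balances the viscosity. Set
$$\alpha_0=\frac{\sinh\pi^2}\pi,\qquad b=\big(\cos2\pi x_3,\,-e^{\pi^2}\sin2\pi x_3,\,0\big),\qquad\zeta=\curl b .$$
For $\lambda=(\alpha,\theta,q)\in(0,\infty)\times\R\times\R^3$, let
$$M_\lambda=\big(S\,\mathcal T_{\exp(\theta e_3+q\times\zeta)}S\big)\big(SR_2^\alpha S\big)\big(SR_1^\alpha S\big),\qquad\lambda_0=(\alpha_0,0,0).$$
From now on $\Lambda$ is the closed unit ball about $\lambda_0$.

\begin{lemma}\label{l:inv}
There are $\delta>0$ and a bounded continuous map $y\mapsto(A_y,\lambda_y)\in Z\times\Lambda$, defined for $\|y\|_Z\le\delta$, such that $A_y$ is not constant and
$$M_{\lambda_y}A_y-A_y=y .$$
\end{lemma}

\begin{proof}
On the Fourier mode $k=2\pi n\ne0$, the operator $R_j^\alpha$ acts on the complex plane $k^\perp$ as $I+\alpha\Gamma_j$. Here $\Gamma_jA=\big(e_j\cdot(ik\times A)\big)\tilde e_j$, and $\tilde e_j$ is the projection of $e_j$ on $k^\perp$. Each $\Gamma_j$ has rank at most one and trace zero, and $\operatorname{tr}\Gamma_2\Gamma_1=(ik_3)(-ik_3)=k_3^2$. So $R_2^\alpha R_1^\alpha$ has determinant $1$ and trace $2+\alpha^2k_3^2$. The eigenvalues of $M_{(\alpha,0,0)}=e^{\Delta/2}R_2^\alpha R_1^\alpha$ on this mode are therefore
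\begin{equation}\label{eq:eig}
\exp\big(\pm2\arsinh(\pi\alpha|n_3|)-2\pi^2|n|^2\big).
\end{equation}
By concavity, $\arsinh(\pi\alpha_0|n_3|)\le\pi^2|n_3|$. Hence, at $\alpha_0$, \eqref{eq:eig} equals $1$ only for $n=\pm e_3$ and the sign $+$. For $n=e_3$ the eigenvector is $(1,ie^{\pi^2},0)$. Consequently, the generalized eigenspace of the compact operator $M_{\lambda_0}$ for the eigenvalue $1$ is
$$Z_0=\R^3\oplus\R b\oplus\R\,\partial_3b,$$
and $M_{\lambda_0}$ is the identity on it. The spectral complement $Z_1$ consists of fields of mean zero, and $M_{\lambda_0}-I$ is an automorphism of $Z_1$.

Consider $\mathcal G(z,\lambda)=(M_\lambda-I)(b+z)$ for $z\in Z_1$. This map is $C^1$, because $S$ is smoothing, and $\mathcal G(0,\lambda_0)=0$. At this point its derivatives in $\lambda$ are as follows.
\begin{itemize}
\item The $Z_0$-component of $\partial_\alpha\mathcal G$ is $b$ times the $\alpha$-derivative of the eigenvalue \eqref{eq:eig}, which is positive.
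\item $\partial_\theta\mathcal G=\partial_3b$.
\item The derivative in the direction $q$ is $e^{\pi^2/3}S\,\Pi\big(\zeta\times(q\times\zeta)\big)$. The scalar product of its mean with $q$ is $e^{\pi^2/3}\int|q\times\zeta|^2$. This is positive for $q\ne0$, since the direction of $\zeta$ is not constant.
\end{itemize}
So $D\mathcal G(0,\lambda_0):Z_1\times\R^5\to Z$ is block triangular with invertible diagonal blocks. The inverse function theorem gives $(z,\lambda)$ as a function of $y$. The field $A_y=b+z$ is not constant, because its $Z_0$-component is $b$.
\end{proof}

\subsection{The proof of Theorem \ref{t:counter}}\label{s:proof2}

Let $\delta$ be as in Lemma \ref{l:inv}. By Lemmas \ref{l:att} and \ref{l:alpha}, we can concatenate three potentials into a continuous family $(u_\lambda)_{\lambda\in\Lambda}$ of smooth potentials, $1$-periodic in time, whose solution operators $M[u_\lambda]$ for \eqref{eq:lin} over $[0,1]$ satisfy
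\begin{equation}\label{eq:close}
\sup_{\|y\|_Z\le\delta}\big\|\big(M[u_{\lambda_y}]-M_{\lambda_y}\big)A_y\big\|_Z<\delta/4 .
\end{equation}

\subsubsection{Reading time and position from the density}

For an integer $\ell\ge2$, let $n_0=\ell e_1$, $n_j=n_0+e_j$ for $j=1,2,3$, and $n_4=2n_0$. For a $1$-periodic density $r$ with spatial Fourier coefficients $\hat r(t,n)$, define
$$\iota_r:\T\times\T^3\to\mathbb C^5,\qquad\iota_r(t,x')=\big(\hat r(t,n_j)\,e^{-2\pi in_j\cdot x'}\big)_{0\le j\le4}.$$
These are five Fourier coefficients of $r(t,\cdot-x')$. We modify $u_\lambda$ so that this map becomes an embedding for $r=r[\nabla u_\lambda]$.

In $r[\nabla u_\lambda]$, replace the coefficients at $n_0,\dots,n_3$ by $e^{-\ell}$, the coefficient at $n_4$ by $e^{-\ell}e^{2\pi it}$, and those at $-n_j$ by the conjugate values. Call the result $\tilde r_\lambda$. By (F2), the family $r[\nabla u_\lambda]$ is compact in $C^\infty$. So $\tilde r_\lambda-r[\nabla u_\lambda]\to0$ in $C^\infty$ as $\ell\to\infty$, uniformly in $\lambda$. In particular, $\tilde r_\lambda$ is a positive probability density for large $\ell$. Let $\tilde u_\lambda$ be the mean-zero solution of the elliptic equation
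$$\nabla\cdot(\tilde r_\lambda\nabla\tilde u_\lambda)=-\partial_t\tilde r_\lambda-\tfrac12\Delta\tilde r_\lambda .$$
Then $r[\nabla\tilde u_\lambda]=\tilde r_\lambda$, and $\nabla\tilde u_\lambda-\nabla u_\lambda\to0$ in $C^\infty$, uniformly in $\lambda$. Fix $\ell$ so large that \eqref{eq:close} holds for $\tilde u_\lambda$, and rename $\tilde u_\lambda$ as $u_\lambda$.

The map $\iota=\iota_{\tilde r_\lambda}$ does not depend on $\lambda$. It is an embedding, because its components satisfy $\iota_j/\iota_0=e^{-2\pi ix'_j}$ for $j=1,2,3$, and $\iota_4/\iota_0^2=e^\ell e^{2\pi it}$.

\subsubsection{The nonlinear equation}

Write $A^\circ=A-\int A$. For small $\eta>0$, consider
\begin{equation}\label{eq:nonlin}
\partial_tA=\Pi\big((\nabla u_{\lambda_y}+\eta A^\circ)\times\curl A\big)+\tfrac12\Delta A,\qquad A(0)=A_y .
\end{equation}
The new term is $\eta$ times a bounded bilinear map from $H^3\times H^3$ to $H^2$. By the contraction principle, for small $\eta$ the solution exists on $[0,1]$ for all $\|y\|_Z\le\delta$. It depends continuously on $y$, and it differs from the linear solution by $O(\eta)$ in $Z$. By parabolic smoothing, $A(1)$ is bounded in $H^4$. Hence
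$$\mathcal E(y)=A(1)-M_{\lambda_y}A_y$$
is a continuous compact map, and $\|\mathcal E(y)\|_Z\le\delta/2$ for small $\eta$, by \eqref{eq:close}.

Fix a constant vector $\gamma\in\mathbb Q^3$ with $\|\gamma\|_Z\le\delta/2$. By Schauder's theorem, there is $y$ with $y=\gamma-\mathcal E(y)$. For this $y$, Lemma \ref{l:inv} gives
$$A(1)-A(0)=\mathcal E(y)+y=\gamma .$$
Adding a constant to $A$ does not change the differential equation in \eqref{eq:nonlin}. So $A$ extends to a solution on $\R$ with $A(t+1)=A(t)+\gamma$. The field $A^\circ$ is $1$-periodic. By parabolic smoothing it is bounded in $C^\infty$, uniformly in $\eta$. If $A^\circ(t)$ were identically zero at some time, then by uniqueness it would be zero at all later times. By periodicity $A_y$ would then be constant. Thus
\begin{equation}\label{eq:lower}
\min_t\|A^\circ(t)\|>0 .
\end{equation}

Put $w=\nabla u_{\lambda_y}+\eta A^\circ$ and $r=r[w]$. By (F2) and the compactness of $\Lambda$, $\iota_r\to\iota$ in $C^1$ as $\eta\to0$. Embeddings of a compact manifold form an open set in $C^1$. We fix a rational $\eta>0$ for which $\iota_r$ is an embedding.

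\subsubsection{The pressure}

Define $Y(t)\in\R^3$ by
$$Y(0)=0,\qquad Y'(t)=\eta\int A(t)-\eta\int_0^1\!\!\int A(s)\,ds .$$
Then $Y'(t+1)=Y'(t)+\eta\gamma$, and $Y(n)=\frac12n(n-1)\eta\gamma$ for integers $n$. Since $w\cdot\nabla w=\frac12\nabla|w|^2-w\times\curl w$, equation \eqref{eq:nonlin} gives
$$\partial_tw+Y''+w\cdot\nabla w-\tfrac12\Delta w=-\nabla Q$$
for a smooth function $Q$ on $\T\times\T^3$. Therefore
\begin{equation}\label{eq:frame}
v(t,x)=w(t,x-Y(t))+Y'(t),\qquad\rho(t,x)=r(t,x-Y(t))
\end{equation}
solve the differential equations in \eqref{eq:ns} with the pressure $Q(t,x-Y(t))$.

As $\iota_r$ is an embedding, there is a smooth function $G$ on $\T^3\times\mathbb C^5$ with $G(x,\iota_r(t,x'))=Q(t,x-x')$. Define
$$P(x,m)=G\big(x,\hat m(n_0),\dots,\hat m(n_4)\big).$$
This pressure satisfies (A), and $P(x,\rho(t))=Q(t,x-Y(t))$, as required.

By \eqref{eq:lower}, $\|\omega(t)\|=\eta\|\curl A(t)\|$ has a positive lower bound. Up to a translation, $\eta A^\circ(t)$ is the part of $v(t)$ that is orthogonal to constants and gradients. So \eqref{eq:regret} gives, for all $T$, $c$ and $h$,
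$$\mathcal R(c,h)\ge\tfrac12\,(\min r)\,\eta^2\min_t\|A^\circ(t)\|^2\;T .$$
If $\gamma=0$, then $Y$ is $1$-periodic, and we obtain (a). If $\gamma\ne0$, then $v=\eta\gamma t+O(1)$. Since $\eta\gamma$ is rational, $Y(n)\in\Z^3$ for infinitely many $n\in\mathbb N$, and we obtain (b). \qed

\section{Further remarks}

\subsection{Steady and periodic flows}

The identity \eqref{eq:work} uses neither (A) nor (R). It shows that every smooth steady solution with $\rho>0$ is irrotational, whatever the pressure is. For a time-periodic solution it gives, over one period,
$$\frac12\oint\!\!\int\rho|\omega|^2=-\oint\!\!\int p\,\partial_t\rho .$$
So vorticity survives only if the pressure does net work around a loop of densities, and this is what (R) forbids. The right side also vanishes for a local barotropic law $p=p(\rho(t,x))$. For such laws, all smooth time-periodic solutions with $\rho>0$ are therefore irrotational.

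\subsection{Dimension two}

For $d=2$, the vorticity is a scalar of mean zero that solves $\partial_t\omega+\nabla\cdot(v\omega)=\frac12\Delta\omega$. For a flow of the form \eqref{eq:frame} with $w$ periodic, Doeblin's condition in the moving frame forces $\omega=0$. Thus three is the lowest dimension in which rotational flows of this form exist.

\subsection{Open questions}

We have proved that $c'$ is square integrable, but not that $c(t)$ converges in Corollary \ref{c:burgers}, nor that a single constant wind works in Theorem \ref{t:main}(iii). The pressures in Theorem \ref{t:counter} are nonlinear in $m$, and we do not know whether a nonsymmetric kernel $\bar p$ can sustain vorticity. Finally, our uniform bounds use the smoothing assumption (A) and do not cover local pressure laws.

\end{document}
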